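# The dimension of solution sets of a generalized variational inequality with relaxed cocoercive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the solution set of $x=P_C(\tau Bx-\lambda Ax)$ can be when $C$ is closed and convex and $A,B$ are Lipschitz continuous and relaxed cocoercive with given constants. The constants determine an explicit compact set $\Lambda\subset\mathbb C$. If $\Lambda$ lies in the open left half-plane, the solution is unique. If $\Lambda$ meets $[0,\infty)$, solution sets of Hausdorff dimension at least $n-2$ occur in $\mathbb R^n$. In every other case, the supremum of their dimensions lies between $\lfloor n/2\rfloor$ and $(1-\varepsilon)n$, where $\varepsilon>0$ does not depend on $n$. We also determine exactly which closed convex subsets of a Hilbert space are solution sets. For the classical variational inequality in the intermediate case, the sharp bound is $\lfloor n/2\rfloor$ when $C$ is a countable union of $C^2$ manifolds. As soon as the constants allow nonmonotone mappings, convex bodies with $C^{1,1}$ boundary exceed this bound by a multiple of $n$ in large odd dimensions.

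**2020 AMS Subject Classification:** 47J20; 47H05; 28A78.

**Keywords:** relaxed cocoercive mapping, variational inequality, solution set, Hausdorff dimension

## 1. Introduction and Preliminaries

A convex feasibility problem (CFP) asks for a common point of finitely many closed convex sets. When these are solution sets of variational inequalities, the reach of a convergence theorem depends on which sets can arise in that way.

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set and $P_C$ the metric projection. A mapping $A:C\to H$ is called

(a) $\mu$-Lipschitz continuous if $\|Ax-Ay\|\le\mu\|x-y\|$ for all $x,y\in C$;

(b) relaxed $(\eta,\rho)$-cocoercive if
$$\langle Ax-Ay,x-y\rangle\ge-\eta\|Ax-Ay\|^2+\rho\|x-y\|^2,\quad\forall x,y\in C.$$

Fix positive constants $\eta,\rho,\mu,\hat\eta,\hat\rho,\hat\mu,\lambda,\tau$. We call $(C,B,A)$ *admissible* if $A$ satisfies (a) and (b), and $B:C\to H$ satisfies them with $\hat\eta,\hat\rho,\hat\mu$. We assume $\rho\le\mu+\eta\mu^2$ and $\hat\rho\le\hat\mu+\hat\eta\hat\mu^2$, since otherwise $C$ must be a point. Put $G=\tau B-\lambda A-I$. The solution set $GVI(C,B,A)$ of the generalized variational inequality consists of the points $x\in C$ with
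$$\langle Gx,y-x\rangle\le0,\quad\forall y\in C,\tag{1.1}$$
that is, with $x=P_C(x+Gx)$. For $B=I$ and $\tau=1$, this is the solution set $VI(C,A)$ of the classical variational inequality.

Yu and Liang [1] treated the CFP for such sets. Put
$$\xi=\sqrt{1-2\lambda\rho+\lambda^2\mu^2+2\lambda\eta\mu^2},\qquad \hat\xi=\sqrt{1-2\tau\hat\rho+\tau^2\hat\mu^2+2\tau\hat\eta\hat\mu^2},$$
where we read their symbol $\hat\lambda$ as $\tau$.

**Theorem YL.** *Suppose that finitely many problems (1.1) on the same set $C$ have a common solution, and that the constants of each satisfy $\xi+\hat\xi\le1$. Then, under suitable conditions on its coefficients, a parallel iteration of Halpern type converges strongly to the common solution nearest to its anchor.*

For the classical problem, Saeidi [2] had observed the following. Banach space versions are due to Soori [3].

**Theorem S.** *If $A$ satisfies (a) and (b) with $\rho>\eta\mu^2$, then $VI(C,A)$ is a single point.*

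In this paper, we ask how large $GVI(C,B,A)$ can be for arbitrary constants. Hieu [4] bounded the dimension of solution sets for polynomial data by ranks of Jacobian matrices. Outside the range of uniqueness, we know of no earlier bounds in terms of the constants in (a) and (b). The closest phenomenon is due to Balogh [5]. He showed that characteristic sets of hypersurfaces in the Heisenberg group $\mathbb H^m$ have Euclidean dimension at most $m$ in the $C^2$ case, while in the $C^{1,1}$ case the dimension is below $2m$ but can be arbitrarily close to it. His results concern one fixed smooth field. Here the mappings are only Lipschitz continuous, and the codimension obtained is a proportion of $n$ that does not depend on $n$.

Our answers are stated in terms of
$$\Omega=\{z\in\mathbb C:|z|\le\mu,\ \operatorname{Re}z+\eta|z|^2\ge\rho\},\qquad \Lambda=\{\tau w-\lambda z-1:z\in\Omega,\ w\in\hat\Omega\},$$
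where $\hat\Omega$ is defined with $\hat\eta,\hat\rho,\hat\mu$. These sets are compact and symmetric about the real axis. They are also connected, because $z\in\Omega$ can be joined within $\Omega$ to $|z|$ by a circular arc, and then to $\mu$ by a segment.

For $u,v\in H$ with $v\ne0$, put
$$[u:v]=\frac{\langle u,v\rangle+i\sqrt{\|u\|^2\|v\|^2-\langle u,v\rangle^2}}{\|v\|^2}.$$
Conditions (a) and (b) say exactly that $[Ax-Ay:x-y]\in\Omega$ for $x\neq y$. This description, and the calculus in Lemma 1.2, come from the scaled relative graphs of Ryu, Hannah and Yin [6].

We write $\dim_{\mathrm H}$ for Hausdorff dimension and $Z$ for a standard Gaussian vector in $\mathbb R^n$. For random vectors,
$$\|X\|_2^2=\mathbb E\|X\|^2,\qquad \operatorname{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y-\mathbb EY\rangle,\qquad \operatorname{Var}X=\operatorname{Cov}(X,X).$$
The proofs rest on five lemmas. The first is the Sudakov–Fernique inequality.

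**Lemma 1.1** [7, Theorem 2.2.3]. *Let $x_j,u_j\in\mathbb R^n$ and $c_j\in\mathbb R$ be finite families with $\|u_j-u_k\|\le\|x_j-x_k\|$ for all $j,k$. Then*
$$\mathbb E\max_j(\langle u_j,Z\rangle-c_j)\le\mathbb E\max_j(\langle x_j,Z\rangle-c_j).$$

**Lemma 1.2.** (a) *If $(C,B,A)$ is admissible and $x,y\in C$ are distinct, there is $\zeta\in\Lambda$ such that, for all real $a,b$,*
$$\langle Gx-Gy,x-y\rangle=\operatorname{Re}\zeta\,\|x-y\|^2,\qquad \|a(x-y)+b(Gx-Gy)\|\ge|a+b\zeta|\,\|x-y\|.$$

(b) *Let $H_0\subset H$ be a closed subspace with an orthogonal complex structure. Let $C\subset x_0+H_0$ and $\zeta\in\Lambda$. Then some admissible triple $(C,B,A)$ has $Gx=\zeta(x-x_0)$.*

**Proof.** For (a), take $\zeta=\tau[Bx-By:x-y]-\lambda[Ax-Ay:x-y]-1$ and apply the reverse triangle inequality to the components orthogonal to $x-y$. For (b), write $\zeta=\tau w-\lambda z-1$ and put $Ax=z(x-x_0)$ and $Bx=w(x-x_0)+x_0/\tau$. ∎

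**Lemma 1.3.** *Let $(C,B,A)$ be admissible and $0\notin\Lambda$. Put $T_1=I+\lambda A$ and $T_2=\tau B$. There are $\delta>0$ and $j\in\{1,2\}$ such that*
$$\|P_{V^\perp}(T_jx-T_jy)\|\ge\delta\|x-y\|$$
*whenever $V$ is a closed subspace, $x,y\in C$, $x-y\in V$ and $Gx-Gy\in V^\perp$.*

**Proof.** We have $\Omega=\mathbb D\setminus O$, where $\mathbb D=\{|z|\le\mu\}$ and $O=\{\operatorname{Re}z+\eta|z|^2<\rho\}$ are discs. The half-plane $\Pi=\{\operatorname{Re}z\ge\rho-\eta\mu^2\}$ satisfies $\Omega\subset\Pi$ and $O\cap\Pi\subset\mathbb D$. The disjoint sets $\Omega_1=1+\lambda\Omega$ and $\Omega_2=\tau\hat\Omega$ have the same structure, with corresponding sets $\mathbb D_l,O_l,\Pi_l$.

Choose $\{a,b\}=\{1,2\}$ with $\Pi_b\subset\Pi_a$. The connected set $\Omega_b$ lies in $\Pi_a\setminus\Omega_a$, which is the disjoint union of the relatively open sets $\Pi_a\cap O_a$ and $\Pi_a\setminus\mathbb D_a$. If $\Omega_b\subset O_a$, then $\operatorname{conv}\Omega_b$ misses $\Omega_a$. Otherwise $\Omega_b$ misses $\operatorname{conv}\Omega_a$. Hence, for some choice of $\{j,k\}=\{1,2\}$,
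$$\delta:=\operatorname{dist}(\Omega_j,\operatorname{conv}\Omega_k)>0.$$

Let $v=x-y\ne0$ and $u_l=T_lx-T_ly$, so that $[u_l:v]\in\Omega_l$. By assumption, $P_Vu_1=P_Vu_2=:u$. The number $[u:v]$ lies on the segment joining $[u_k:v]$ to its conjugate, and hence in $\operatorname{conv}\Omega_k$. Therefore
$$\delta\le|[u_j:v]-[u:v]|\le\|u_j-u\|/\|v\|.\qquad∎$$

The next lemma converts Gaussian distance estimates into dimension bounds. It is sharp for subspaces. The integral in its proof is a smoothed version of the Wills functional, whose relation to covering numbers is studied by Mourtada [8].

**Lemma 1.4.** *Let $E\subset\mathbb R^n$ and $0\le d\le n$. Suppose that*
$$\mathbb E\operatorname{dist}(m+\sqrt sZ,F)^2\ge(n-d)s$$
*for every nonempty finite $F\subset E$, every $m\in\mathbb R^n$ and every $s>0$. Then $\dim_{\mathrm H}E\le d$.*

**Proof.** Fix such a set $F$, contained in the ball of radius $R$ about $0$. Let $v(m,s)$ denote the expectation above. It solves $\partial_sv=\frac12\Delta v$, and Jensen's inequality gives $v(m,s)\ge(\|m\|-R)_+^2$.

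Put $Y=m+\sqrt sZ$, let $P_FY$ be its almost surely unique nearest point in $F$, and put $a=\mathbb E(Y-P_FY)$. Then $\nabla v=2a$, so
$$v-\tfrac14\|\nabla v\|^2=\mathbb E\|Y-a-P_FY\|^2\ge v(m-a,s)\ge(n-d)s.$$
Define $\Phi(s)=\int e^{-v(m,s)/(2s)}\,dm$. The derivatives of $v$ grow at most polynomially in $m$, locally uniformly in $s$. We may therefore differentiate and integrate by parts:
$$\Phi'(s)=\int\Big(\frac v{2s^2}-\frac{\Delta v}{4s}\Big)e^{-v/(2s)}=\frac1{2s^2}\int\Big(v-\frac14\|\nabla v\|^2\Big)e^{-v/(2s)}\ge\frac{n-d}{2s}\Phi(s).$$
For $0<r\le R$, it follows that
$$\Phi(r^2)\le(r/R)^{n-d}\Phi(R^2)\le c_nr^{n-d}R^d.$$

Suppose that $F$ is $2r$-separated. On the disjoint open balls of radius $r$ about its points we have $v(\cdot,r^2)\le(n+1)r^2$, so $\Phi(r^2)\ge c_n'r^n\#F$ with $c_n'>0$. Thus $\#F\le c_n''(R/r)^d$. Every bounded part of $E$ therefore has upper box dimension at most $d$. ∎

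The last lemma is a quantitative form of the familiar lifting of a von Koch curve by signed area. For $0<\alpha<\pi/4$, put
$$d_\alpha=\frac{\log2}{\log(2\cos\alpha)}\in(1,2),\qquad M_\alpha=\frac{10\tan\alpha}{\cos^22\alpha}.$$

**Lemma 1.5.** *There are a compact set $K\subset\mathbb C$ and a function $g:K\to\mathbb R$ such that $\dim_{\mathrm H}K^m=md_\alpha$ for all $m\ge1$ and*
$$|g(y)-g(x)-\langle ix,y\rangle|\le M_\alpha|x-y|^2,\quad\forall x,y\in K.$$

**Proof.** Put $r=1/(2\cos\alpha)$, $\ell=\frac12\tan\alpha$ and $c=re^{i\alpha}=\frac12+i\ell$. Note that $r^2<\frac12$. Let $\Delta$ be the triangle with vertices $0,1,c$. The similarities
$$\phi_0(x)=c\bar x,\qquad\phi_1(x)=c+\bar c\bar x$$
map $\Delta$ onto the subtriangles with vertices $0,c,r^2$ and $c,1,1-r^2$. These lie on opposite sides of the line $\operatorname{Re}x=\frac12$ and meet only at $c$, where the angle between them is $\pi-4\alpha$. Let $K$ be the attractor of $\phi_0,\phi_1$. The product $K^m$ is self-similar with $2^m$ maps of ratio $r$ and satisfies the open set condition. Its dimension is therefore $m\log2/\log(1/r)$ [9].

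Write $\omega(x,y)=\langle ix,y\rangle=\operatorname{Im}(\bar xy)$. On $\Delta$ we have $|\omega|\le\ell$ and $-\ell\le\omega(c,\cdot)\le0$. Put $\gamma=\ell/(1+2r^2)$. Among bounded functions on $K$ with $g(0)=0$ and $g(1)=-\gamma$, consider the equations
$$g(\phi_0x)=-r^2g(x),\qquad g(\phi_1x)=r^2\gamma+\omega(c,\phi_1x)-r^2g(x).$$
The right-hand sides agree at $c=\phi_0(1)=\phi_1(0)$ and reproduce the two prescribed values. The contraction principle gives a solution $g$. It satisfies $\sup|g|\le\ell+r^2\sup|g|$, so $|g|\le2\ell$. The antisymmetric function $R(x,y)=g(y)-g(x)-\omega(x,y)$ satisfies
$$R(\phi_jx,\phi_jy)=-r^2R(x,y),\qquad j=0,1.\tag{1.2}$$

Let $e\in\{0,1\}$. For $x\in\phi_{1-e}K$, we have $|R(e,x)|\le4\ell$ and $|x-e|\ge\frac12$. Every point of $K\setminus\{e\}$ is the image of such a point under a power of $\phi_e$, and $\phi_e(e)=e$. Thus (1.2) gives
$$|R(e,x)|\le8\tan\alpha\,|x-e|^2,\quad\forall x\in K.$$

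Now let $x\in\phi_0K$ and $y\in\phi_1K$, and put $a=|x-c|$ and $b=|y-c|$. Since $R(x,y)=R(x,c)+R(c,y)-\omega(x-c,y-c)$,
$$|R(x,y)|\le8\tan\alpha\,(a^2+b^2)+4\alpha ab\le10\tan\alpha\,(a^2+b^2).$$
Also,
$$|x-y|^2\ge a^2+b^2+2ab\cos4\alpha\ge(a^2+b^2)\cos^22\alpha.$$
Up to order, every pair of distinct points of $K$ is the image of such a pair under a composition of the $\phi_j$. So (1.2) finishes the proof. ∎

## 2. Main results

Let $D_n$ be the supremum of $\dim_{\mathrm H}GVI(C,B,A)$ over all admissible triples in $\mathbb R^n$, where $n\ge2$.

**Theorem 2.1.**

(a) *If $\Lambda\subset\{\operatorname{Re}\zeta<0\}$, every admissible problem, in any Hilbert space, has exactly one solution.*

(b) *If $\Lambda$ meets $\{\operatorname{Re}\zeta\ge0\}$ but not $[0,\infty)$, there is $\varepsilon>0$, depending only on the eight constants, such that*
$$\lfloor n/2\rfloor\le D_n\le(1-\varepsilon)n,\quad\forall n\ge2.$$

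(c) *If $\Lambda$ meets $[0,\infty)$, then $D_n\ge n-2$.*

**Proof.** In case (a), Lemma 1.2(a) shows that the Lipschitz mapping $-G$ is strongly monotone. As in [2], $P_C(I+sG)$ is then a contraction for small $s>0$.

Put $k=\lfloor n/2\rfloor$ and $H_0=\mathbb C^k\subset\mathbb R^n$. In case (c), apply Lemma 1.2(b) with $x_0=0$, $\zeta\ge0$ and $C$ the unit ball of $H_0$. The whole unit sphere of $H_0$ consists of solutions.

In case (b), the real number $\tau\hat\mu-\lambda\mu-1\in\Lambda$ is negative. Being connected, $\Lambda$ contains a purely imaginary $\zeta$. Lemma 1.2(b) with $x_0=0$ and $C=\mathbb R^k\subset\mathbb C^k$ gives a problem solved by every point of $C$. It remains to prove the upper bound in (b).

First, we reduce it to a statement about $T=P_C$. Let $S=GVI(C,B,A)$ and $E=(I+G)(S)$. Then $S=T(E)$, so $\dim_{\mathrm H}S\le\dim_{\mathrm H}E$. Since $\Lambda$ is compact and misses $[0,\infty)$, there is an integer $N\ge1$ such that
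$$|1-q-q\zeta|\ge(\tau\hat\mu+\lambda\mu)/N,\quad\forall q\in[0,1],\ \zeta\in\Lambda.$$
The mapping $I+G$ is $(\tau\hat\mu+\lambda\mu)$-Lipschitz continuous. Hence Lemma 1.2(a) gives
$$\|Ty-Ty'-q(y-y')\|\ge\|y-y'\|/N,\quad\forall y,y'\in E,\ q\in[0,1].\tag{2.1}$$
We claim that (2.1) implies, for every nonempty finite $F\subset E$,
$$\mathbb E\operatorname{dist}(Z,F)^2\ge\varepsilon n,\qquad\varepsilon=\frac{e^{-16N^3}}{64N^3}.\tag{2.2}$$
Condition (2.1) is preserved when $C$ and $E$ are translated and dilated together. So (2.2) and Lemma 1.4 will give the theorem.

Next, we find a scale at which $T$ is nearly affine. This is a Gaussian form of quantitative differentiation; compare [10, 11]. The mapping $T$ is nonexpansive and is the gradient of the convex function $\frac12\|y\|^2-\frac12\operatorname{dist}(y,C)^2$. Its derivative $DT$ is therefore symmetric with spectrum in $[0,1]$ almost everywhere.

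For $0<\sigma\le1$, write $Z=\sqrt{1-\sigma}Z_0+\sqrt\sigma Z_1$ with independent standard Gaussian vectors $Z_0,Z_1$. Put
$$J=\mathbb E[DT(Z)\mid Z_0],\qquad R_\sigma=TZ-\mathbb E[TZ\mid Z_0]-\sqrt\sigma JZ_1.$$
Let $a_j$ be the squared $L^2$ norm of the part of degree $j$ in the Hermite expansion of $T$. Then $\sum ja_j=\mathbb E\|DT(Z)\|_{\mathrm{HS}}^2\le n$. By Gaussian integration by parts, $\sqrt\sigma JZ_1$ is the orthogonal projection of $TZ$, given $Z_0$, onto the linear functions of $Z_1$. Mehler's formula therefore yields
$$\|R_\sigma\|_2^2=\sum_{j\ge1}a_j\big[1-(1-\sigma)^j-j\sigma(1-\sigma)^{j-1}\big].$$
The bracket divided by $\sigma^2$ is the derivative of $-(1-(1-\sigma)^j)/\sigma$. Consequently,
$$\int_0^1\|R_\sigma\|_2^2\,\frac{d\sigma}{\sigma^2}=\sum_{j\ge1}(j-1)a_j\le n.$$
We can thus fix $\sigma\in[e^{-16N^3},1]$ with $\|R_\sigma\|_2^2\le\sigma n/(16N^3)$.

Finally, we reflect in an approximate eigenspace. Partition $[0,1]$ into $N$ intervals of length $1/N$, and take the first one containing at least $n/N$ eigenvalues of $J$. Let $q$ be its midpoint and $\Pi$ the corresponding spectral projection. Both depend only on $Z_0$.

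Replacing $Z_1$ by $(I-2\Pi)Z_1$ preserves the law of $(Z_0,Z_1)$. Let $Z'$ and $R_\sigma'$ be the resulting copies of $Z$ and $R_\sigma$. The vector $W=Z-Z'=2\sqrt\sigma\,\Pi Z_1$ satisfies $\|W\|_2\ge2\sqrt{\sigma n/N}$, and
$$\|TZ-TZ'-qW\|_2=\|(J-qI)W+R_\sigma-R_\sigma'\|_2\le\frac{\|W\|_2}{2N}+\frac12\sqrt{\frac{\sigma n}{N^3}}.$$
On the other hand, $T-qI$ is nonexpansive. Applying (2.1) to the points of $F$ nearest to $Z$ and $Z'$, we obtain
$$\|TZ-TZ'-qW\|\ge\frac{\|W\|}N-2\operatorname{dist}(Z,F)-2\operatorname{dist}(Z',F).$$
These estimates together give
$$4\|\operatorname{dist}(Z,F)\|_2\ge\frac{\|W\|_2}{2N}-\frac12\sqrt{\frac{\sigma n}{N^3}}\ge\frac12\sqrt{\frac{\sigma n}{N^3}},$$
which proves (2.2). ∎

For the convex sets that enter a CFP, the answer is exact. Here $\dim V$ is the cardinality of an orthonormal basis of $V$.

**Theorem 2.2.** *Let $K\subset H$ be closed and convex with more than one point, and let $V$ be the closed span of $K-K$. Call $K$ realizable if $K=GVI(C,B,A)$ for some admissible triple in $H$.*

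(a) *If $0\notin\Lambda$, then $K$ is realizable if and only if $\Lambda$ meets the imaginary axis and $\dim V\le\dim V^\perp$.*

(b) *If $0\in\Lambda$, then $K$ fails to be realizable in exactly one case: $V=H$ has odd finite dimension, and $\tau w-\lambda z=1$ has no solution with $z\in\Omega\cap\mathbb R$ and $w\in\hat\Omega\cap\mathbb R$.*

*Moreover, if $0\notin\Lambda$ and $C\subset\mathbb R^n$ is a polyhedron, every admissible problem on $C$ satisfies $\dim_{\mathrm H}GVI(C,B,A)\le\lfloor n/2\rfloor$.*

**Proof.** Suppose that $K$ is realizable, and let $x,y\in K$. By (1.1), $G$ is orthogonal to $y-x$ on the open segment between $x$ and $y$, and by continuity also at $x$. Thus $G(K)\subset V^\perp$. Lemma 1.2(a) now shows that $\Lambda$ meets the imaginary axis.

If also $0\notin\Lambda$, Lemma 1.3 gives a bi-Lipschitz embedding of $K$ into $V^\perp$. When $\dim V^\perp$ is finite, it bounds the dimension of every simplex in $K$. When it is infinite, $K$ has a dense subset of cardinality at most $\dim V^\perp$. In both cases $\dim V\le\dim V^\perp$.

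Conversely, if $\dim V\le\dim V^\perp$, choose an isometric copy $V'\subset V^\perp$ of $V$. Give $V\oplus V'$ an orthogonal complex structure with $iV=V'$. Lemma 1.2(b), with $C=K$, $x_0\in K$ and $\zeta$ purely imaginary, realizes $K$. This proves (a).

Now let $0\in\Lambda$. Unless $V=H$ has odd finite dimension, $V$ lies in a closed subspace of even or infinite dimension. Lemma 1.2(b) with $C=K$ and $\zeta=0$ then realizes $K$. If $z$ and $w$ can be chosen real, that construction needs no complex structure.

Suppose, conversely, that $V=H$ has odd finite dimension and $K$ is realizable. Then $K$ has interior points and $\tau B=I+\lambda A$ on $K$. By Rademacher's theorem, $A$ is differentiable at some interior point. Its derivative has a real eigenvalue $z$. Difference quotients along an eigenvector show that $z\in\Omega$ and $(1+\lambda z)/\tau\in\hat\Omega$. This proves (b).

Finally, consider the solutions in the relative interior of a face of a polyhedron, and let $V$ be the direction space of that face. At these points $G$ takes values in $V^\perp$. By Lemma 1.3, they form a set of dimension at most $\min\{\dim V,\dim V^\perp\}$. There are finitely many faces. ∎

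We can also identify the sets to which Theorem YL applies.

**Corollary 2.3.** *If $(C,B,A)$ is admissible and $\xi+\hat\xi\le1$, then either $GVI(C,B,A)$ is a single point, or $G$ is constant. In the second case, $GVI(C,B,A)$ is the set of maximizers of a linear functional on $C$.*

**Proof.** For $z\in\Omega$,
$$|1-\lambda z|^2\le1-2\lambda\rho+(2\lambda\eta+\lambda^2)|z|^2\le\xi^2,$$
and equality throughout requires $|z|=\mu$ and $\operatorname{Re}z=\rho-\eta\mu^2$. The corresponding statement holds for $|\tau w-1|\le\hat\xi$.

If Theorem 2.1(a) does not apply, there are $z\in\Omega$ and $w\in\hat\Omega$ with
$$1\le\operatorname{Re}(1-\lambda z)+\operatorname{Re}(\tau w-1)\le\xi+\hat\xi\le1.$$
Then $1-\lambda z=\xi$ and $\tau w-1=\hat\xi$, so $z$ and $w$ are nonnegative real numbers. The equality conditions give $z=\mu=\rho-\eta\mu^2$, whence $\Omega=\{\mu\}$. Likewise $\hat\Omega=\{\hat\mu\}$. Therefore $A-\mu I$ and $B-\hat\mu I$ are constant, and $\tau\hat\mu-\lambda\mu=1$. ∎

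If $B=I$ and $\tau=1$, the bound in Theorem 2.1(b) can be greatly improved. Put
$$h=\eta\mu,\qquad p=\rho/\mu,\qquad\kappa=h-p.$$
Theorem S covers $\kappa<0$. For $0\le\kappa<1$, define
$$\Theta=\begin{cases}\dfrac{1+\kappa}2,&p\ge\frac12,\\[2mm]\dfrac{1+4hp}{(1+2p)^2},&p\le\frac12\le h,\\[2mm]\dfrac h{h+p},&h\le\frac12.\end{cases}$$
This continuous function of $(h,p)$ is less than $1$, and it equals $\frac12$ when $\kappa=0$.

**Theorem 2.4.** *Let $0\le\kappa<1$. Consider nonempty closed convex sets $C\subset\mathbb R^n$ and $\mu$-Lipschitz continuous, relaxed $(\eta,\rho)$-cocoercive mappings $A:C\to\mathbb R^n$.*

(a) *For all such $C$ and $A$, we have $\dim_{\mathrm H}VI(C,A)\le\Theta n$.*

(b) *If $C$ is a countable union of embedded $C^2$ manifolds without boundary, then $\dim_{\mathrm H}VI(C,A)\le\lfloor n/2\rfloor$, and this bound is sharp. This covers semialgebraic sets and bodies with $C^2$ boundary.*

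(c) *Let $\kappa>0$ and $n=2m+1$, and let $\alpha\in(0,\pi/4)$ satisfy $2M_\alpha\sqrt{1-\kappa^2}<\kappa$. Then there is such a pair, with $C$ a convex body with $C^{1,1}$ boundary and $A$ linear, for which $\dim_{\mathrm H}VI(C,A)\ge md_\alpha$.*

**Proof.** The set $S=VI(C,A)$ does not depend on $\lambda$, so we take $G=-A/\mu$. For $x,y\in S$,
$$\|Gx-Gy\|\le\|x-y\|,\qquad0\le\langle Gx-Gy,x-y\rangle\le h\|Gx-Gy\|^2-p\|x-y\|^2.\tag{2.3}$$
In particular, $G$ is bi-Lipschitz on $S$.

(a) We apply Lemma 1.4 to $G(S)$. Fix a nonempty finite $F\subset G(S)$, a point $m\in\mathbb R^n$ and $s>0$. Write $U=P_F(m+\sqrt sZ)=GX$. The random vector $X$ takes distinct values $x_j\in S$ with probabilities $\pi_j>0$. Put $b=\mathbb E\langle U,Z\rangle$.

First, we construct $X'$ with the same law as $X$ and with $\mathbb E\langle X',Z\rangle\ge b$. As in semidiscrete optimal transport [12], minimize
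$$\Psi(c)=\mathbb E\max_j(\langle x_j,Z\rangle-c_j)+\sum_j\pi_jc_j.$$
A minimizer exists, because $\Psi$ is unchanged when a constant is added to all $c_j$, and $\Psi(c)\ge\sum\pi_jc_j$ when $\min c_j=0$. At a minimizer, let $X'$ be the almost surely unique $x_j$ attaining the maximum. The equations $\partial_j\Psi=0$ say that $\mathbb P(X'=x_j)=\pi_j$. By Lemma 1.1,
$$\mathbb E\langle X',Z\rangle=\Psi(c)\ge\mathbb E\max_j(\langle Gx_j,Z\rangle-c_j)+\sum_j\pi_jc_j\ge b.$$

Next, (1.1) gives $\langle U,X'-X\rangle\le0$. Since $\mathbb EX'=\mathbb EX$, we get $\operatorname{Cov}(U,X')\le\operatorname{Cov}(U,X)$. Averaging (2.3) over two independent copies of $X$ gives $\operatorname{Var}U\le\operatorname{Var}X$ and, for every $a\ge1$,
$$\operatorname{Cov}(U,X)\le a(h\operatorname{Var}U-p\operatorname{Var}X).$$
For $0<t\le2ap$, it follows that
$$\operatorname{Var}(U+tX')\le(1+2tah)\operatorname{Var}U+(t^2-2tap)\operatorname{Var}X\le(1+2ta\kappa+t^2)\operatorname{Var}U.$$
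In the three cases defining $\Theta$, choose $(a,t)=(1,1)$, $(1,2p)$ and $(1/(2h),p/h)$, respectively. Each choice gives $1+2ta\kappa+t^2=\Theta(1+t)^2$. Hence
$$(1+t)b\le\operatorname{Cov}(U+tX',Z)\le(1+t)\sqrt{\Theta n\operatorname{Var}U}.$$

Finally,
$$\mathbb E\operatorname{dist}(m+\sqrt sZ,F)^2\ge\operatorname{Var}(\sqrt sZ-U)\ge ns-2\sqrt{s\Theta n\operatorname{Var}U}+\operatorname{Var}U\ge(1-\Theta)ns.$$
Lemma 1.4 proves (a).

(b) Let $\Sigma\subset C$ be one of the manifolds, let $x_0\in S\cap\Sigma$, and let $V$ be the tangent space at $x_0$. Near $x_0$, parametrize $\Sigma$ by $v\mapsto x_0+v+\psi(v)$, where $\psi$ is a $C^2$ mapping into $V^\perp$ with $\psi(0)=0$ and $D\psi(0)=0$. At each solution $x=x_0+v+\psi(v)$, the vector $Gx$ is normal to $\Sigma$, that is,
$$P_VGx=-D\psi(v)^*P_{V^\perp}Gx.$$
By (1.1), the function $-\langle Gx_0,\psi(\cdot)\rangle$ has a minimum at $0$. Its Hessian $Q$ there is positive semidefinite.

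For $x,y\in S\cap\Sigma$ tending to $x_0$, now put $v=P_V(x-y)$ and $u=P_{V^\perp}(Gx-Gy)$. Then
$$x-y=v+o(\|v\|),\qquad Gx-Gy=Qv+u+o(\|v\|).$$
By (2.3),
$$\|Qv\|^2\le\|v\|^2+o(\|v\|^2),\qquad\langle(Q+pI-hQ^2)v,v\rangle\le h\|u\|^2+o(\|v\|^2).$$
Split $V=V_1\oplus V_2$ according to the eigenvalues of $Q$ in $[0,1]$ and in $(1,\infty)$. Near $x_0$, the first inequality gives $\|v\|\le L\|P_{V_1}v\|$ for some constant $L$. On $[0,1]$ we have $q+p-hq^2\ge\min\{p,1-\kappa\}>0$. So the second inequality gives $\|v\|\le L'(\|P_{V_2}v\|+\|u\|)$.

Thus the two mappings
$$x\mapsto P_{V_1}x\in V_1,\qquad x\mapsto P_{V_2}x+P_{V^\perp}Gx\in V_1^\perp$$
are bi-Lipschitz on a neighbourhood of $x_0$ in $S\cap\Sigma$. One of their targets has dimension at most $\lfloor n/2\rfloor$. Countably many such neighbourhoods cover $S$, which proves the bound. It is attained by $C=\mathbb R^k\subset\mathbb C^k$ and $Ax=i\mu x$, where $k=\lfloor n/2\rfloor$.

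(c) Put $\theta=\arccos\kappa$ and take $K,g$ from Lemma 1.5. On $K^m\subset\mathbb C^m$, define the Lipschitz function
$$f(x)=\frac\kappa2\|x\|^2+\sin\theta\sum_{j=1}^mg(x_j).$$
With $2\beta=\kappa/2-M_\alpha\sin\theta>0$, that lemma gives
$$f(y)-f(x)-\langle e^{i\theta}x,y-x\rangle\ge2\beta\|x-y\|^2.$$
Choose $L$ so large that $t(x)=\sqrt{2f(x)+L}$ is positive and satisfies $|t(x)-t(y)|^2\le2\beta\|x-y\|^2$. Put $\tilde x=(x,t(x))$, and define the orthogonal map $M(x,t)=(e^{i\theta}x,-t)$ on $\mathbb C^m\times\mathbb R$. Then
$$\langle M\tilde x,\tilde y-\tilde x\rangle=\langle e^{i\theta}x,y-x\rangle-f(y)+f(x)+\tfrac12|t(y)-t(x)|^2\le-\beta\|x-y\|^2.$$

The unit vector $\nu(x)=M\tilde x/\|\tilde x\|$ is Lipschitz continuous on $K^m$. Hence, for small $\delta>0$,
$$\langle\nu(x),\tilde y-\delta\nu(y)-\tilde x\rangle+\delta=\langle\nu(x),\tilde y-\tilde x\rangle+\tfrac\delta2\|\nu(x)-\nu(y)\|^2\le0,\quad\forall x,y\in K^m.$$
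Let $C$ be the closed $\delta$-neighbourhood of $\operatorname{conv}\{\tilde y-\delta\nu(y):y\in K^m\}$. As a parallel body, it has $C^{1,1}$ boundary. It contains every $\tilde x$, and the last inequality shows that $\nu(x)$ is an outer normal there.

Put $A=-\mu M$. Then $\|Av\|=\mu\|v\|$ and
$$\langle Av,v\rangle\ge-\kappa\mu\|v\|^2=\rho\|v\|^2-\eta\|Av\|^2.$$
Every $\tilde x$ belongs to $VI(C,A)$, and these points project onto $K^m$. ∎

**Corollary 2.5.** *Let $D_n^0$ be the supremum of $\dim_{\mathrm H}VI(C,A)$ in $\mathbb R^n$, $n\ge2$, for fixed $\eta,\rho,\mu$.*

(a) *If $\kappa<0$, then $D_n^0=0$.*

(b) *If $\kappa=0$, then $D_n^0=\lfloor n/2\rfloor$.*

(c) *If $0<\kappa<1$, then*
$$\frac12<\liminf_{n\to\infty}\frac{D_n^0}n\le\limsup_{n\to\infty}\frac{D_n^0}n\le\Theta<1,$$
*and the lower limit tends to $1$ as $\kappa\uparrow1$.*

(d) *If $\kappa\ge1$, then $D_n^0=n-1$.*

**Proof.** Part (a) is Theorem S. If $\kappa=0$, then $A$ is monotone and continuous, so the solution set is convex and has integer dimension. Theorem 2.4(a) and the example in Theorem 2.4(b) give (b).

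For (c), use Theorem 2.4(a), (c) and the fact that $D_n^0$ is nondecreasing in $n$. Every $\kappa>0$ permits some $\alpha>0$. As $\kappa\uparrow1$, we may let $\alpha\uparrow\pi/4$, so that $d_\alpha\to2$.

For (d), take $A=-\mu I$ on the unit ball. Conversely, relaxed cocoercivity makes $A$ injective, so at most one solution is an interior point of $C$. ∎

**Remark 2.6.** Theorem 2.4(b) does not extend to two mappings under the hypothesis of Theorem 2.1(b). Take $\lambda=\tau=1$ and write $x=(x',x_3)\in\mathbb C\times\mathbb R$. With $e=(\frac35,0,\frac45)$, put
$$A_0x=\langle e,x\rangle e+e\times x,\qquad Bx=\big((\tfrac32+\tfrac45i)x',\tfrac{17}{10}x_3\big).$$
The ratios $[A_0v:v]$ and $[Bv:v]$ lie on the arcs $\{|z|=1,\operatorname{Re}z\ge0\}$ and $\{|w|=\frac{17}{10},\operatorname{Re}w\ge\frac32\}$. If points $z,w$ of these arcs have the same imaginary part $y$, then $|y|\le\frac45$ and
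$$w-z-1=\sqrt{2.89-y^2}-\sqrt{1-y^2}-1\le-\tfrac1{10}.$$
For an arc $\{|z|=R,\operatorname{Re}z\ge a\}$, take $\mu^2=R^2+\delta^2$, $\eta=1/\delta$ and $\rho=R^2/\delta+a-\delta$. The resulting set $\Omega$ contains the arc in its interior and shrinks to it as $\delta\to0$. Doing this for both arcs with small $\delta$ gives $\Lambda\cap[0,\infty)=\emptyset$.

The compression of $L=B-A_0-I$ to the plane $x_3=0$ is $Q=\operatorname{diag}(\frac7{50},\frac12)$. Put $f(x)=x_3+\frac12\langle Qx',x'\rangle$ and
$$Gx=\big(1+\langle L(x',0),e_3\rangle\big)\nabla f(x)+f(x)Le_3,\qquad A=B-I-G,$$
where $e_3=(0,0,1)$. Let $C$ be the intersection of $\{f\le0\}$ with a small closed ball about $0$. Since $DA(0)=A_0$, the triple $(C,B,A)$ is admissible. Every point of $C$ with $f=0$ is a solution. Products of this example give solution sets of dimension at least $2m$ on semialgebraic sets in $\mathbb R^{3m}$.

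**Remark 2.7.** The boundaries between the cases of Theorem 2.1 and Corollary 2.5 are exact. We have not determined the optimal $\varepsilon$ in Theorem 2.1(b), or the asymptotic value of $D_n^0/n$ for $0<\kappa<1$.

## Abbreviation

CFP: convex feasibility problem.
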